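# Quantifying the Loss of Implied Join Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A join dependency that follows from other join dependencies generates no spurious tuples as long as they generate none. We ask how many it can generate when they generate a few. Kenig and Weinberger state that $\log(1+\rho)$, where $\rho$ is the number of spurious tuples per original tuple, is subadditive over the multivalued dependencies (MVDs) in the support of a join tree. We show that this fails for every join tree with at least three bags, and we determine the true bounds.

Given budgets for the spurious tuples of the premises, a weighted chase yields the worst case for the conclusion up to a constant factor, once the relation size and the nonzero budgets exceed a constant. If the conclusion is acyclic and the premises generate $s$ spurious tuples over $n$ attributes, then it generates at most $\binom n2s^{n-1}$, whatever the size of the relation. This exponent is optimal, and a cyclic conclusion need not admit any bound in terms of $s$. For relative losses, a linear program gives the exact exponent. In particular, if the MVDs supporting a connected acyclic schema have loss at most a fixed $\varepsilon>0$, then its worst-case loss on at most $N$ tuples is $\Theta(N^{\kappa-1})$, where $\kappa$ is an explicit fractional edge cover number.

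## 1 Introduction

A decomposition of a relation is usually justified by inference. The designer knows some dependencies, and deduces from them that a larger join is lossless. When the dependencies are mined from data, they hold only approximately, and the same deduction may produce a schema whose join contains *spurious tuples*, that is, tuples absent from the original relation. In this work we study how spurious tuples propagate from the premises of an implication to its conclusion.

The basic instance is due to Beeri, Fagin, Maier and Yannakakis [4]. An acyclic schema $\mathbf S$ is lossless if and only if the MVDs $\phi_e$ attached to the edges of its join tree, called its *support*, are lossless. This equivalence survives approximation when violations are measured by entropy: the $\mathcal J$-measure of $\mathbf S$ is at most the sum of those of the $\phi_e$ [10]. Kenig and Suciu [11] show that every implication among MVDs and functional dependencies relaxes to a linear entropic inequality. Approximate implication has also been studied for functional dependencies under tuple deletion [7].

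Kenig and Weinberger [12] relate $\mathcal J$ to the *loss* $\rho(R,\mathbf S)$, the number of spurious tuples divided by $|R|$. To pass from single MVDs to schemas, they use the inequality [12, Proposition 5.1]
$$1+\rho(R,\mathbf S)\le\prod_e\bigl(1+\rho(R,\phi_e)\bigr).\tag{1}$$
To our knowledge, this is the only bound of its kind that has been proposed. It does not hold.

**Example 1.1.** Let $\mathbf S=\{A,B,C\}$, with join tree $A-B-C$ and support $\{A,BC\}$, $\{AB,C\}$. Let
$$R=\bigl([q]\times\{0\}\times[q]\bigr)\cup\bigl(\{1\}\times[k]\times\{1\}\bigr).$$
Then $|R|=q^2+k$. Each MVD generates $k(q-1)$ spurious tuples, and $\mathbf S$ generates $k(q^2-1)$. For $q=2$ and $k=1$, inequality (1) reads $8/5\le 36/25$. For $k=\lfloor\sqrt q\rfloor$ and $q\to\infty$, both MVD losses tend to zero while the loss of $\mathbf S$ tends to infinity.

The induction in [12] applies the loss of an MVD, measured on $R$, to a larger intermediate join. The results of [12] on the KL-divergence and on a single MVD do not use (1).

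We therefore address the following problem. Given join dependencies $\Sigma$ and $\tau$, and bounds on the loss of the members of $\Sigma$, what is the largest possible loss of $\tau$? All our dependencies are full join dependencies, and constants may depend on $\Sigma$ and $\tau$.

Our first result answers this question when the bounds are absolute numbers of tuples. We give each row of the chase a volume, and let a premise add a row only if the volume exceeds its budget. The worst case is the largest volume that the goal row can have while remaining underived. This holds up to a constant factor, provided the relation size and the nonzero budgets exceed a constant. Zero budgets recover the chase test [1, 13], and $\Sigma=\emptyset$ recovers the bound of Atserias, Grohe and Marx (AGM) [2] for the projections of one relation.

We then consider acyclic conclusions. Inequality (1) becomes true when each $\rho$ is replaced by the absolute number of spurious tuples. More generally, if $\Sigma$ implies an acyclic $\tau$, then every value in a spurious tuple of $\tau$ already occurs in a spurious tuple of a premise. This gives a bound that is independent of $|R|$.

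Finally, we determine what replaces (1) for relative losses. There is a dichotomy. Either $1+\rho(R,\tau)$ is bounded by a product of powers of the terms $1+\rho(R,\sigma)$, or it can be a fixed power of $|R|$ while all premises have arbitrarily small loss. The support of a join tree with at least three bags always falls in the second case. Thus, a discovery algorithm that accepts MVDs by their percentage of spurious tuples cannot bound the loss of the assembled schema by a constant. One that accepts them by their absolute count can.

Our tools are classical. We use the box theorem [5], and the product instances of [2], which Gottlob et al. [9] combined with the chase for functional dependencies that hold exactly. We also adapt Beeri's dependency-basis algorithm [3]. Zhao et al. [16] recently bounded intermediate query results in terms of input and output sizes by recombining tuples across separators. None of these works considers dependencies with a budget of violations.

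To summarize, we (1) characterize the worst-case number of spurious tuples by a weighted chase, (2) prove bounds with optimal exponents, independent of the relation size, for acyclic conclusions, and (3) determine the exact exponent for relative losses.

## 2 Background

Let $\Omega$ be a set of $n\ge2$ attributes. Relations are finite, and their values come from infinite domains. We write $R[D]$ for the projection of $R$ onto $D\subseteq\Omega$, and $[q]=\{1,\dots,q\}$. Logarithms are natural.

### 2.1 Data Dependencies

A *join dependency* (JD), or *schema*, is a family $\sigma$ of subsets of $\Omega$, called *bags*, that cover $\Omega$ and none of which contains another. It is *trivial* if $\sigma=\{\Omega\}$. We define
$$\sigma(R)=\Join_{U\in\sigma}R[U],\qquad \mathrm{Sp}(R,\sigma)=\sigma(R)\setminus R,\qquad s(R,\sigma)=|\mathrm{Sp}(R,\sigma)|,$$
and $\rho(R,\sigma)=s(R,\sigma)/|R|$. For a set $\Sigma$ of JDs, let $\mathrm{Sp}(R,\Sigma)=\bigcup_{\sigma\in\Sigma}\mathrm{Sp}(R,\sigma)$, and let $s(R,\Sigma)$ be its size. We write $\Sigma\models\tau$ if $s(R,\Sigma)=0$ implies $s(R,\tau)=0$.

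The *components* of $\sigma$ are the attribute sets of the connected components of its hypergraph. An *MVD* is a JD $\{U_1,U_2\}$ with two bags, and $U_1\cap U_2$ is its *key*.

We say that $\sigma$ *splits* a set $G\subseteq\Omega$ if $G$ has a partition into two nonempty parts such that no bag meets both. The following is standard (cf. [15]).

**Lemma 2.1.** *A relation consisting of two tuples that differ exactly on $G$ satisfies $\sigma$ if and only if $\sigma$ does not split $G$. Consequently, $\sigma\models\{U_1,U_2\}$ if and only if every bag of $\sigma$ lies in $U_1$ or in $U_2$.*

*Proof.* A tuple of the join copies one of the two tuples at each attribute of $G$, and the only constraint is that the choice is constant within each bag. This proves the first claim. If a bag contains $A\notin U_1$ and $A'\notin U_2$, then $G=\{A,A'\}$ refutes the implication. Otherwise $R[U_1]\Join R[U_2]\subseteq\sigma(R)$ for all $R$. ∎

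### 2.2 Information Theory

For $d\in[1,\infty)^\Omega$ we write $d(D)=\prod_{A\in D}d_A$. We reserve the letters $a$ and $y$ for additive weights, so that $y(D)=\sum_{A\in D}y_A$.

**Lemma 2.2** (Box theorem [5])**.** *For every nonempty relation $X$ there is $d\in[1,\infty)^\Omega$ such that $d(\Omega)=|X|$ and $d(D)\le|X[D]|$ for all $D\subseteq\Omega$.*

*Proof.* Order the attributes, and let $x$ be uniform on $X$. Let $\log d_A$ be the entropy of $x_A$ given the earlier attributes. The chain rule gives $d(\Omega)=|X|$. Since conditioning reduces entropy, $\log d(D)\le H(x[D])\le\log|X[D]|$. ∎

We call $d$ a *box* of $X$. The lemma implies Shearer's inequality [6]: if the weights $\lambda_D\ge0$ satisfy $\sum_{D\ni A}\lambda_D\ge1$ for all $A$, then
$$|X|\le\prod_D|X[D]|^{\lambda_D}.\tag{2}$$
The least total weight of such a cover, using the sets of a given family, is the family's *fractional edge cover number*.

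### 2.3 MVDs and Acyclic Join Dependencies

A *join tree* of a schema $\mathbf S$ is a tree $\mathcal T$ whose nodes $u$ correspond to the bags $\Omega_u$, such that the nodes containing any given attribute form a subtree. The schema is *acyclic* if it has a join tree. Removing an edge $e=uv$ leaves two subtrees. Their attribute sets form an MVD $\phi_e$ with key $\Delta_e=\Omega_u\cap\Omega_v$. These MVDs are the *support* of $\mathcal T$, and together they are equivalent to $\mathbf S$ [4].

**Definition 2.3.** For an acyclic schema $\mathbf S$ with $m\ge2$ bags, let
$$\mathcal H(\mathbf S)=\{\Omega_u\cup\Omega_v:\ u,v\text{ are adjacent in some join tree of }\mathbf S\}.$$
We denote the fractional edge cover number of $\mathcal H(\mathbf S)$ by $\kappa(\mathbf S)$.

The pairs $u,v$ in this definition are the edges of the reduced clique graph [8]. Three examples:

- The schema $\{XY_1,\dots,XY_m\}$, with disjoint $X,Y_1,\dots,Y_m$, has $\kappa=m/2$.
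- The path $\{A_0A_1,\dots,A_{m-1}A_m\}$ has $\kappa=\lceil(m+1)/3\rceil$.
- For $m\ge3$, a fact table $A_1\cdots A_{m-1}$ with dimension tables $A_iB_i$ has $\kappa=m-1$.

### 2.4 Tableaux

Fix a nontrivial JD $\tau$ with $m$ bags. A *row* is a tuple over the symbols $*$ and $\bot_U$, for $U\in\tau$. There are $c=(m+1)^n$ rows. Let $D(t)$ be the set of attributes at which the row $t$ has $*$. The *goal* is the row with $D(t)=\Omega$. The tableau $\mathrm{Tab}(\tau)$ has one row $t_U$ for each $U\in\tau$, equal to $*$ on $U$ and to $\bot_U$ elsewhere. The goal belongs to $\tau(\mathrm{Tab}(\tau))$ but not to $\mathrm{Tab}(\tau)$.

We move between rows and relations in two ways. First, let $x\in\tau(R)$, and choose tuples $w_U\in R$ that agree with $x$ on $U$. In column $A$, map $*$ to $x_A$ and $\bot_U$ to $w_U[A]$. This defines a map $h_x$ on rows such that, for every set of rows $P$ and every JD $\sigma$,
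$$h_x(\mathrm{Tab}(\tau))\subseteq R,\qquad h_x(\sigma(P))\subseteq\sigma(h_x(P)),\qquad h_x(t)[D(t)]=x[D(t)].\tag{3}$$

Second, let $d$ be a vector of positive integers. The *blow-up* $P^d$ replaces $*$ in column $A$ by $d_A$ distinct copies, in all possible ways. A row $t$ thus becomes $d(D(t))$ tuples. Blow-up is the preimage under a map that is onto in each column, so it commutes with projections and joins:
$$\sigma(P^d)=\sigma(P)^d.\tag{4}$$

## 3 Characterizing the Worst-Case Loss with the Chase

Let $\Sigma$ be a set of JDs, let $\tau$ be a nontrivial JD, and let $N$ and $b=(b_\sigma)_{\sigma\in\Sigma}$ be nonnegative, possibly infinite, bounds. The quantity of interest is
$$M(N,b)=\sup\{s(R,\tau):\ |R|\le N,\ s(R,\sigma)\le b_\sigma\text{ for all }\sigma\in\Sigma\}.$$

**Definition 3.1** (Weighted chase)**.** Given $d\in[1,\infty)^\Omega$, the *volume* of a row $t$ is $d(D(t))$. Start from $P=\mathrm{Tab}(\tau)$. While some $\sigma(P)\setminus P$, with $\sigma\in\Sigma$, contains a row of volume greater than $b_\sigma$, add that row to $P$. The vector $d$ is *feasible* if the final $P$ does not contain the goal and all its rows have volume at most $N$. Let $W(N,b)$ be the supremum of $d(\Omega)$ over feasible $d$, or $0$ if there is none.

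The final $P$ is the least superset of the tableau that is closed under the rule, so the order of the steps is immaterial.

**Theorem 3.2.** *Suppose that $N\ge c$, and that each $b_\sigma$ is either $0$ or at least $c$. Then*
$$(2c)^{-n}\,W(N,b)\ \le\ M(N,b)\ \le\ 2^{(|\Sigma|+1)2^n}\,W(N,b).$$

*Proof.* For the upper bound, let $R$ satisfy the constraints, with $s(R,\tau)>0$. The *type* of $x\in\mathrm{Sp}(R,\tau)$ records whether $x[D]\in Z[D]$, for each $D\subseteq\Omega$ and each of the relations $Z=R$ and $Z=\mathrm{Sp}(R,\sigma)$. There are at most $2^{(|\Sigma|+1)2^n}$ types. Let $X$ be a largest class of tuples of equal type, and let $d$ be a box of $X$. It suffices to show that $d$ is feasible.

Fix $x\in X$. If $x[D]\in Z[D]$, then $X[D]\subseteq Z[D]$, and therefore
$$d(D)\le|Z|.\tag{5}$$
We claim that $h_x(P)\subseteq R$ throughout the chase. This holds initially. If $\sigma$ adds a row $t$, then $h_x(t)\in\sigma(R)$ by (3). Were $h_x(t)$ spurious, (3) and (5) would give $d(D(t))\le s(R,\sigma)\le b_\sigma$, and $t$ would not have been added. This proves the claim. The goal maps to $x\notin R$, so it is never added. By (5) with $Z=R$, every row of $P$ has volume at most $N$.

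For the lower bound, let $d$ be feasible, with final set $P$. Put $d'_A=\lceil d_A/(2c)\rceil$. Each $d'_A$ is either $1$ or at most $d_A/c$, so $d'(D)\le\max\{1,d(D)/c\}$ for all $D$. Let $R=P^{d'}$. There are at most $c$ rows, so $|R|\le N$.

Every row of $\sigma(P)\setminus P$ has volume at most $b_\sigma$ under $d$. In particular, there is no such row if $b_\sigma=0$. Hence (4) gives $s(R,\sigma)\le b_\sigma$. Finally, all copies of the goal are spurious for $\tau$, and there are at least $(2c)^{-n}d(\Omega)$ of them. ∎

If $N=\infty$ and $b=0$, then Definition 3.1 is the ordinary chase. If $\Sigma=\emptyset$, then feasibility says that $d(U)\le N$ for all $U\in\tau$, and $W$ is the AGM bound.

**Corollary 3.3.** *There is a computable exponent $\eta(\Sigma,\tau)$, rational or infinite, with the following property. For $s\ge c$, the largest value of $s(R,\tau)$ over all relations with $s(R,\sigma)\le s$ for every $\sigma\in\Sigma$ is $\Theta(s^\eta)$. It is unbounded if $\eta=\infty$.*

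*Proof.* Take $N=\infty$ and write $d_A=s^{y_A}$, with $y\ge0$. Then $d$ is feasible if and only if some $P\supseteq\mathrm{Tab}(\tau)$ omits the goal and satisfies $y(D(t))\le1$ for all $\sigma\in\Sigma$ and all $t\in\sigma(P)\setminus P$. So $W=s^\eta$, where $\eta$ is the largest value of finitely many linear programs that maximize $y(\Omega)$. ∎

## 4 Spurious Tuples: Bounds Based on Absolute Counts

Exact implication does not make the exponent $\eta$ finite.

**Example 4.1.** Let $\tau=\{ABE,AC,BC\}$, $\phi_1=\{AC,BCE\}$ and $\phi_2=\{ABE,ABC\}$. If $R$ satisfies both MVDs and $x\in\tau(R)$, then $\phi_1$ gives $x[ABC]\in R[ABC]$, and $\phi_2$ then gives $x\in R$. So $\{\phi_1,\phi_2\}\models\tau$. Over $(A,B,C,E)$, let
$$R=\{(0,0,1,i):i\in[q]\}\cup\{(0,2,0,0),(2,0,0,0)\}.$$
Then $s(R,\phi_1)=2$ and $s(R,\phi_2)=0$. However, all $q$ tuples $(0,0,0,i)$ are spurious for $\tau$.

The schema $\tau$ in this example is cyclic. The main result of this section is that no acyclic schema behaves in this way, whichever premises are used to derive it.

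**Theorem 4.2.** *Let $\Sigma$ be a set of JDs, and let $\mathbf S$ be an acyclic schema with $\Sigma\models\mathbf S$. For every relation $R$, every $x\in\mathrm{Sp}(R,\mathbf S)$ and every attribute $E$, some tuple of $\mathrm{Sp}(R,\Sigma)$ agrees with $x$ at $E$. Moreover,*
$$s(R,\mathbf S)\le\binom n2\,s(R,\Sigma)^{\,n-1}.$$

When the premises are the MVDs of the schema itself, we can say more.

**Theorem 4.3.** *Let $\mathbf S$ be an acyclic schema with $m\ge2$ bags.*

*(a) For every join tree $\mathcal T$ and every relation $R$,*
$$1+s(R,\mathbf S)\le\prod_{e\in\mathrm{edges}(\mathcal T)}\bigl(1+s(R,\phi_e)\bigr).$$

*(b) Let $\Sigma$ be the set of all MVDs implied by $\mathbf S$. For every relation $R$,*
$$s(R,\Sigma)\le s(R,\mathbf S)\le s(R,\Sigma)^{\kappa(\mathbf S)}.$$
*Conversely, for every $q\ge1$ there is a relation with $s(R,\phi)\le m^2q$ for all $\phi\in\Sigma$, and $s(R,\mathbf S)\ge2^{-n}q^{\kappa(\mathbf S)}$.*

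The next example shows that Theorem 4.3(a) can hold with equality, and that the exponent in Theorem 4.2 cannot be lowered.

**Example 4.4.** Let $\mathbf S=\{A_0,\dots,A_{n-1}\}$, and let $\mathcal T$ be the star centered at $A_0$. Its support consists of the MVDs $\phi_i=\{A_i,\Omega\setminus A_i\}$ for $i\ge1$. Given integers $q_i\ge0$, let
$$R=\Bigl(\{0\}\times\prod_{i\ge1}[q_i+1]\Bigr)\cup\{(1,\dots,1)\}.$$
Then $s(R,\phi_i)=q_i$ and $1+s(R,\mathbf S)=\prod_i(1+q_i)$.

In this example $\kappa(\mathbf S)=n/2$. So the support of a single join tree does not always suffice for Theorem 4.3(b).

### 4.1 Proof of Theorem 4.3

We first break a spurious tuple into pieces that occur in $R$.

**Lemma 4.5.** *Let $x\in\mathrm{Sp}(R,\mathbf S)$, and let $\mathcal T$ be a join tree of $\mathbf S$. The nodes of $\mathcal T$ can be partitioned into at least two subtrees, called clusters, with the following property. For each edge $e$ joining two clusters, some $z_e\in\mathrm{Sp}(R,\phi_e)$ agrees with $x$ on all bags of both clusters.*

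*Proof.* A subtree is *witnessed* if a single tuple of $R$ agrees with $x$ on all its bags. Every node is witnessed, and the whole tree is not. Start with singleton clusters, and merge adjacent clusters as long as their union is witnessed.

At the end, let $e$ join two clusters with witnesses $w$ and $w'$. Both agree with $x$ on $\Delta_e$. Let $z_e$ copy $w$ on the side of $e$ containing the first cluster, and $w'$ on the other side. Then $z_e\in\phi_e(R)$, and $z_e$ agrees with $x$ on both clusters. They were not merged, so $z_e\notin R$. ∎

For the lower bound we need to know which rows an MVD produces from the tableau. The next lemma is proved in Appendix A.

**Lemma 4.6.** *Let $\mathbf S$ be acyclic with at least two bags.*

*(a) If $\mathbf S$ implies the MVD $\phi$ and $t\in\phi(\mathrm{Tab}(\mathbf S))$, then $D(t)$ lies in a member of $\mathcal H(\mathbf S)$.*

*(b) For every join tree $\mathcal T$, each member of $\mathcal H(\mathbf S)$ equals $D(t)$ for some edge $e$ of $\mathcal T$ and some $t\in\phi_e(\mathrm{Tab}(\mathbf S))$.*

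*Proof of Theorem 4.3.* (a) Encode $x\in\mathrm{Sp}(R,\mathbf S)$ by writing $z_e$ on each edge that joins two clusters, and a blank on every other edge. The non-blank edges determine the clusters. Each cluster is incident to such an edge, so the code determines $x$. The all-blank code is never used, and the bound follows.

(b) By Lemma 2.1, $\phi(R)\subseteq\mathbf S(R)$ for every $\phi\in\Sigma$. This gives the first inequality.

Let $x\in\mathrm{Sp}(R,\mathbf S)$, let $uv$ be an edge of some join tree, and apply Lemma 4.5 to that tree. If $u$ and $v$ are in different clusters, take $e=uv$. Otherwise let $e$ be any edge leaving their cluster. In both cases $z_e$ agrees with $x$ on $\Omega_u\cup\Omega_v$. Hence $|\mathrm{Sp}(R,\mathbf S)[D]|\le s(R,\Sigma)$ for every $D\in\mathcal H(\mathbf S)$, and (2) gives the second inequality.

For the converse, linear programming duality gives $y\ge0$ with $y(\Omega)=\kappa(\mathbf S)$ and $y(D)\le1$ for all $D\in\mathcal H(\mathbf S)$. Let $d_A=\lfloor q^{y_A}\rfloor$ and $R=\mathrm{Tab}(\mathbf S)^d$. For $\phi\in\Sigma$, the set $\phi(\mathrm{Tab}(\mathbf S))$ has at most $m^2$ rows. By Lemma 4.6(a), each has volume at most $q$. Thus $|\phi(R)|\le m^2q$, while the goal contributes $d(\Omega)\ge2^{-n}q^{\kappa(\mathbf S)}$ spurious tuples to $\mathbf S$. ∎

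### 4.2 Proof of Theorem 4.2

The difficulty in Example 4.1 is that the derivation passes through a tuple that has lost the value of $E$. We show that the derivation of an MVD can always be arranged to retain a prescribed attribute.

**Lemma 4.7.** *Suppose that $\Sigma$ implies an MVD $\phi=\{U_1,U_2\}$ with key $X$. For every $z\in\mathrm{Sp}(R,\phi)$ and every attribute $E$, some tuple of $\mathrm{Sp}(R,\Sigma)$ agrees with $z$ on $X\cup\{E\}$.*

*Proof.* Since $X\ne\Omega$, it suffices to treat $E\notin X$. By symmetry, let $E\in U_1$. Suppose that the conclusion fails. Let $R_X$ be the set of tuples of $R$ that agree with $z$ on $X$, and let $R_{XE}$ consist of those that also agree with $z$ at $E$. Write $r\langle G,r'\rangle$ for the tuple obtained from $r$ by copying the values of $r'$ on $G$.

We refine a partition of $\Omega\setminus X$, starting from a single block, and maintain the following invariant:

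> (I) If $r\in R_{XE}$, $r'\in R_X$, and $G$ is a block not containing $E$, then $r\langle G,r'\rangle\in R_{XE}$.

Initially (I) is vacuous. By repeated application, (I) extends to unions of blocks not containing $E$.

Suppose that some $\sigma\in\Sigma$ splits a block $G$ into $G'$ and $G''$, named so that $E\notin G'$. We replace $G$ by these two parts. To verify (I), we use the following fact:

> (F) If $p\in R_{XE}$ and $p'\in R$ agree outside $G$, then $p\langle G',p'\rangle\in R_{XE}$.

Indeed, each bag of $\sigma$ misses $G'$ or $G''$, so on each bag this tuple coincides with $p$ or with $p'$. It therefore lies in $\sigma(R)$. It agrees with $z$ on $X\cup\{E\}$, so by assumption it is not spurious.

Now let $r\in R_{XE}$ and $r'\in R_X$. There are two cases.

*Case 1: $E\notin G$.* By (I), $p'=r\langle G,r'\rangle$ belongs to $R$. Applying (F) to $r$ and $p'$ gives $r\langle G',r'\rangle\in R_{XE}$. The same argument applies to $G''$.

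*Case 2: $E\in G''$.* Let $O$ be the union of the blocks other than $G$. By (I), $p=r\langle O,r'\rangle$ belongs to $R_{XE}$, and it agrees with $r'$ outside $G$. By (F), $p''=p\langle G',r'\rangle\in R_{XE}$. Applying (I) to $p''$ and $r$ gives $r\langle G',r'\rangle=p''\langle O,r\rangle\in R_{XE}$.

Thus (I) is preserved. When the process stops, no member of $\Sigma$ splits a block. By Lemma 2.1 and $\Sigma\models\phi$, neither does $\phi$. So $U_2\setminus X$ is a union of blocks, none of which contains $E$. Choose $r,r'\in R$ that agree with $z$ on $U_1$ and on $U_2$, respectively. Then (I) gives $z=r\langle U_2\setminus X,r'\rangle\in R$, a contradiction. ∎

*Proof of Theorem 4.2.* We may assume that $\mathbf S$ is nontrivial. Let $x\in\mathrm{Sp}(R,\mathbf S)$, and apply Lemma 4.5. Given $E$, choose a cluster with a bag containing $E$, and an edge $e$ leaving it. Since $\Sigma\models\phi_e$, Lemma 4.7 applied to $z_e$ gives a tuple of $\mathrm{Sp}(R,\Sigma)$ that agrees with $x$ on $\Delta_e\cup\{E\}$. This proves the first statement.

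We next show that $x$ agrees with some tuple of $\mathrm{Sp}(R,\Sigma)$ on at least two attributes. The bound then follows, because $x$ is specified by a pair of attributes, one tuple for that pair, and one tuple for each of the other $n-2$ attributes.

If $\mathbf S$ is connected, take an edge $e=uv$ joining two clusters and an attribute $E\in\Omega_u\setminus\Omega_v$. Since $\Delta_e\ne\emptyset$, the set $\Delta_e\cup\{E\}$ has at least two attributes, and the argument above applies.

If $\mathbf S$ is disconnected, then by Lemma 2.1 some $\sigma\in\Sigma$ splits $\Omega$ into parts $Y$ and $Z$. Thus $R[Y]\times R[Z]\subseteq\sigma(R)$. Suppose that no tuple of $\mathrm{Sp}(R,\Sigma)$ agrees with $x$ on two attributes. Choose $w\in R$ that agrees with $x$ at some attribute of $Z$, and let
$$R'=\{r\in R:r[Z]=w[Z]\},\qquad x'=(x[Y],w[Z]).$$

For a bag $U\in\mathbf S$ that meets $Y$, choose $w_U\in R$ that agrees with $x$ on $U$. The tuple $(w_U[Y],w[Z])$ lies in $\sigma(R)$ and agrees with $x$ on two attributes. Hence it belongs to $R'$, and it agrees with $x'$ on $U$. On the remaining bags, $w$ itself agrees with $x'$. So $x'\in\mathbf S(R')$.

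If $x'\notin R'$, then the first statement, applied to $R'$, gives a tuple of $\mathrm{Sp}(R',\Sigma)$ that agrees with $x$ at an attribute of $Y$. This tuple equals $w$ on $Z$. It therefore lies in $\mathrm{Sp}(R,\Sigma)$ and agrees with $x$ on two attributes, which is impossible.

Hence $x[Y]\in R[Y]$, and symmetrically $x[Z]\in R[Z]$. But then $x$ itself lies in $\mathrm{Sp}(R,\sigma)$, a contradiction. ∎

## 5 Spurious Tuples: A Tight Bound Based on Relative Loss

We return to the relative loss $\rho$. A relation may now contain a large lossless part that hides a small and very lossy one. As a result, only the first round of the chase matters.

Let $\tau$ be a nontrivial JD. Throughout this section we add the trivial JD to $\Sigma$, which imposes no constraint.

**Definition 5.1.** A *pattern* is a triple $(\sigma,\Gamma,D)$, where $\sigma\in\Sigma$, $\Gamma$ is a component of $\sigma$, and $D=D(t)\cap\Gamma$ for some $t\in\sigma(\mathrm{Tab}(\tau))$. A *cover* assigns weights $\lambda_{\sigma,\Gamma,D}\ge0$ to the patterns so that, for every attribute $A$, the patterns with $A\in D$ have total weight at least $1$. Define
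$$\theta(\lambda)=\max_{A\in\Omega}\ \sum_{(\sigma,\Gamma,D):\,A\in\Gamma}\lambda_{\sigma,\Gamma,D},\qquad \Lambda_\sigma(\lambda)=\max_\Gamma\ \sum_D\lambda_{\sigma,\Gamma,D}.$$

Given $N\ge1$ and numbers $K_\sigma\ge1$, with $K_\sigma=1$ for the trivial JD, let
$$\Phi(N,K)=\min_{\lambda\text{ a cover}}\ N^{\theta(\lambda)}\prod_{\sigma\in\Sigma}K_\sigma^{\Lambda_\sigma(\lambda)}.$$

**Theorem 5.2.** *(a) If $|R|=N$ and $1+\rho(R,\sigma)\le K_\sigma$ for all $\sigma\in\Sigma$, then $|\tau(R)|\le\Phi(N,K)$.*

*(b) For every $\varepsilon>0$ there is a constant $\gamma=\gamma(\varepsilon,\tau)$ such that, for all $N$ and $K$, some relation $R$ satisfies*
$$N\le|R|\le\gamma N,\qquad 1+\rho(R,\sigma)\le(1+\varepsilon)K_\sigma\ \text{ for all }\sigma\in\Sigma,\qquad s(R,\tau)\ge\Phi(N,K).$$

*Proof.* (a) Let $d$ be a box of $R$, and put $g_{\sigma,\Gamma}=|\sigma(R)[\Gamma]|/d(\Gamma)$. Since $R\subseteq\sigma(R)$, we have $g_{\sigma,\Gamma}\ge1$. The relation $\sigma(R)$ is the Cartesian product of its projections onto the components of $\sigma$, so
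$$\prod_\Gamma g_{\sigma,\Gamma}=|\sigma(R)|/N\le K_\sigma.$$

Let $(\sigma,\Gamma,D)$ be a pattern, arising from the row $t$. By (3), every $x\in\tau(R)$ agrees on $D$ with $h_x(t)\in\sigma(R)$. Hence $|\tau(R)[D]|\le g_{\sigma,\Gamma}\,d(\Gamma)$. For any cover $\lambda$, inequality (2) now gives
$$|\tau(R)|\le\prod_{(\sigma,\Gamma,D)}\bigl(g_{\sigma,\Gamma}\,d(\Gamma)\bigr)^{\lambda_{\sigma,\Gamma,D}}\le d(\Omega)^{\theta(\lambda)}\prod_\sigma K_\sigma^{\Lambda_\sigma(\lambda)}.$$

(b) By duality, $\log\Phi(N,K)$ is the maximum of $y(\Omega)$ over nonnegative $a_A$, $y_A$ and $k_{\sigma,\Gamma}$, subject to
$$a(\Omega)=\log N,\qquad \sum_\Gamma k_{\sigma,\Gamma}\le\log K_\sigma,\qquad y(D)\le a(\Gamma)+k_{\sigma,\Gamma}\ \text{ for every pattern}.\tag{6}$$
Fix an optimal solution. Choose an integer $L$ so large that $\delta=c2^n/L$ satisfies $(1+\delta)^n\le1+\varepsilon$. Let $d_A=\lceil\exp y_A\rceil$. Let $Q$ be a Cartesian product with $L\lceil\exp a_A\rceil$ fresh values in column $A$, and set
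$$R=Q\cup\mathrm{Tab}(\tau)^d.$$

Consider a component $\Gamma$ of $\sigma$. The two parts of $R$ share no values, and the bags within $\Gamma$ are connected. So a tuple of $\sigma(R)[\Gamma]$ takes all its values from one part. By (4) and (6),
$$|\sigma(R)[\Gamma]|\le|Q[\Gamma]|+c\,2^n\exp\bigl(a(\Gamma)+k_{\sigma,\Gamma}\bigr)\le(1+\delta)\exp(k_{\sigma,\Gamma})\,|Q[\Gamma]|.$$
Multiplying over the components gives $|\sigma(R)|\le(1+\varepsilon)K_\sigma|Q|$. Since $|Q|\le|R|$, this is the required bound on the loss. For the trivial JD it says that $|R|\le(1+\varepsilon)|Q|$, and $N\le|Q|\le(2L)^nN$. Finally, the copies of the goal are spurious for $\tau$, and there are $d(\Omega)\ge\Phi(N,K)$ of them. ∎

Let $\theta(\Sigma,\tau)=\min_\lambda\theta(\lambda)$. This number is at least $1$, because $D\subseteq\Gamma$ in every pattern. If the premises are MVDs, it is the value of a linear program of polynomial size. Applying part (a) with an optimal cover, and part (b) with all $K_\sigma=1$, gives the dichotomy announced in the introduction.

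**Corollary 5.3.** *Let $\theta=\theta(\Sigma,\tau)$. There are constants $\Lambda_\sigma\ge0$ such that every nonempty relation satisfies*
$$1+\rho(R,\tau)\le|R|^{\theta-1}\prod_{\sigma\in\Sigma}\bigl(1+\rho(R,\sigma)\bigr)^{\Lambda_\sigma}.$$
*For every fixed $\varepsilon>0$, the largest loss of $\tau$ over relations with at most $N$ tuples and $\rho(R,\sigma)\le\varepsilon$ for all $\sigma\in\Sigma$ is $\Theta(N^{\theta-1})$ as $N\to\infty$.*

### 5.1 The Exponent of an Acyclic Schema

For a connected schema, the exponent does not depend on the join tree, and checking additional implied MVDs does not improve it.

**Theorem 5.4.** *Let $\mathbf S$ be a connected acyclic schema with at least two bags. Let $\Sigma$ be any set of MVDs implied by $\mathbf S$ that contains the support of a join tree. Then $\theta(\Sigma,\mathbf S)=\kappa(\mathbf S)$.*

*Proof.* By Lemma 2.1, every MVD implied by $\mathbf S$ has a nonempty key. So every pattern has $\Gamma=\Omega$, and $\theta$ is the fractional edge cover number of the sets $D$. By Lemma 4.6, these sets include all members of $\mathcal H(\mathbf S)$, and each of them lies in such a member. ∎

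We conclude by identifying the schemas for which an inequality like (1) is possible. With two bags, the schema is itself an MVD.

**Theorem 5.5.** *Let $\mathbf S$ be an acyclic schema with at least three bags.*

*(a) If $\Sigma$ is the support of a join tree, then $\theta(\Sigma,\mathbf S)\ge3/2$.*

*(b) If $\Sigma$ is the set of all MVDs implied by $\mathbf S$, then $\theta(\Sigma,\mathbf S)=1$ when the bags are pairwise disjoint, and $\theta(\Sigma,\mathbf S)\ge3/2$ otherwise.*

The proof is in Appendix A. For pairwise disjoint bags, it yields
$$1+\rho(R,\mathbf S)\le\prod_{U\in\mathbf S}\bigl(1+\rho(R,\{U,\Omega\setminus U\})\bigr),\tag{7}$$
which also follows from the Loomis–Whitney inequality [14]. For every other acyclic schema with three or more bags, there are arbitrarily large relations on which all implied MVDs have loss at most $\varepsilon$, while the schema has loss $\Omega_\varepsilon(\sqrt{|R|})$.

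## 6 Conclusion

Spurious tuples propagate through implications differently from entropy. Small relative losses of the premises control the conclusion exactly when a linear program has value $1$, which never happens for the support of a join tree with three or more bags. Small absolute counts always control an implied acyclic conclusion, and the weighted chase gives the exponent for any conclusion. We have not optimized the constants in Theorem 3.2, and we leave functional and embedded dependencies open.

## Appendix A. Proofs for Sections 4 and 5

### A.1 Proof of Lemma 4.6

Write $t_u$ for the tableau row of the bag $\Omega_u$. We begin with a claim.

*Claim.* Let $\mathbf S$ imply the MVD $\{U_1,U_2\}$ with key $X$. Suppose that $\Omega_u\subseteq U_1$, $\Omega_v\not\subseteq U_1$ and $X\subseteq\Omega_u\cap\Omega_v$. Then in every join tree, the path from $u$ to $v$ has an edge $e$ with $\Delta_e=\Omega_u\cap\Omega_v$.

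To prove it, let $e$ be the edge entering the first bag on the path that is not contained in $U_1$. By Lemma 2.1, that bag lies in $U_2$. Hence $\Delta_e\subseteq X\subseteq\Omega_u\cap\Omega_v$. The reverse inclusion holds by the join tree property.

(a) Let $\phi=\{U_1,U_2\}$ have key $X$, and let $t$ agree with $t_u$ on $U_1$ and with $t_v$ on $U_2$. Every bag lies in a member of $\mathcal H(\mathbf S)$, so we may assume that $u\ne v$. The rows $t_u$ and $t_v$ agree only on $\Omega_u\cap\Omega_v$, so $X\subseteq\Omega_u\cap\Omega_v$. Also,
$$D(t)=(\Omega_u\cap U_1)\cup(\Omega_v\cap U_2).$$
If $\Omega_u\subseteq U_2$, then $D(t)\subseteq\Omega_v$. If $\Omega_v\subseteq U_1$, then $D(t)\subseteq\Omega_u$. Otherwise the claim applies, and gives an edge $e$ of a join tree. The attributes common to the two sides of $e$ are exactly those of $\Omega_u\cap\Omega_v$. So replacing $e$ by $uv$ gives another join tree, and $D(t)=\Omega_u\cup\Omega_v\in\mathcal H(\mathbf S)$.

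(b) Let $uv$ be an edge of some join tree, and apply the claim to the MVD of that edge. We obtain an edge $e$ of $\mathcal T$ that separates $u$ from $v$ and has $\Delta_e=\Omega_u\cap\Omega_v$. The rows $t_u$ and $t_v$ agree on $\Delta_e$. Combining them across $e$ gives a row $t$ with $D(t)=\Omega_u\cup\Omega_v$. ∎

### A.2 Proof of Theorem 5.5

By Corollary 5.3, we may bound $\theta$ from below by considering only relations in which some attributes are constant. This amounts to deleting those attributes from all dependencies.

(a) Let $u-v-w$ be a path in the join tree. Choose $A\in\Omega_u\setminus\Omega_v$ and $C\in\Omega_w\setminus\Omega_v$. We keep only a few attributes, all from these three bags. Every edge other than $uv$ and $vw$ has the three bags on one side, so its MVD becomes trivial.

Suppose that there is $B\in\Omega_v\setminus(\Omega_u\cup\Omega_w)$. Keep $A$, $B$ and $C$. By the join tree property, no bag contains two of them. We obtain the schema and the MVDs of Example 1.1. For $k=q$, the MVD losses are below $1$, the relation has $q^2+q$ tuples, and the schema has loss $q-1$. Hence $\theta\ge3/2$.

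Otherwise $\Omega_v\subseteq\Omega_u\cup\Omega_w$. Choose $B\in\Omega_v\setminus\Omega_w$ and $B'\in\Omega_v\setminus\Omega_u$, so that $B\in\Omega_u$ and $B'\in\Omega_w$. Keep $A$, $B$, $B'$ and $C$. By the join tree property, we obtain the connected path $\{AB,BB',B'C\}$ and its support. Theorem 5.4 gives $\theta\ge2$.

(b) Suppose that the bags are pairwise disjoint. For each bag $U$, give weight $1$ to the pattern with $\sigma=\{U,\Omega\setminus U\}$ and $\Gamma=D=U$. This cover has $\theta(\lambda)=1$, and Theorem 5.2(a) gives (7).

Suppose next that some component contains at least three bags, which form an acyclic schema $\mathbf S'$. Keep only the attributes of that component. By Lemma 2.1, each implied MVD becomes trivial or becomes an MVD implied by $\mathbf S'$. Theorem 5.4 and part (a) give $\theta\ge\kappa(\mathbf S')\ge3/2$.

In the remaining case, some component consists of exactly two bags. Let $A$ belong only to the first and $B$ only to the second, and let $C$ belong to another component. No bag contains two of $A,B,C$. In (6), take $\log N=1$ and all $K_\sigma=1$, so that the optimum is $\theta$. Set
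$$y_A=y_B=y_C=\tfrac12,\qquad a_A=a_C=\tfrac12,$$
and set all other variables to zero.

If a pattern has $\Gamma=\Omega$, then $D$ lies in a union of two bags, so $y(D)\le1=a(\Gamma)$. Otherwise $\Gamma$ is one side of an MVD with empty key. Then $D$ lies in one bag, so $y(D)\le1/2$. Moreover, $\Gamma$ is a union of components of $\mathbf S$, so it contains $A$ whenever it contains $B$. Thus $a(\Gamma)\ge1/2$ whenever $y(D)>0$. The solution is feasible, and $\theta\ge3/2$. ∎
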